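\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\YY}{\mathbb Y}
\newcommand{\WW}{\mathbb W}
\newcommand{\JJ}{\mathbb J}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathbf A}
\newcommand{\An}{\overline{\mathbf A}}
\newcommand{\Q}{\mathbf Q}
\newcommand{\K}{\mathbf K}
\newcommand{\Si}{\boldsymbol\Sigma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\fH}{\mathfrak H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{subsection}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
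\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{Sharp normal approximation for the Graph Ornstein-Uhlenbeck process on graphs of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood estimators (MLEs) for a L\'evy-driven Graph Ornstein-Uhlenbeck process with $d$ nodes of degrees $n_1,\dots,n_d$, observed up to time $t$. The existing central limit theorems fix the graph and let $t\to\infty$. We replace them with total variation bounds of optimal order whose constants do not depend on the graph. In the two-parameter model with centred noise of bounded covariance, the studentised MLE is within $C(t\sum_i n_i^{-1})^{-1/2}$ of a standard Gaussian vector on every undirected graph. This includes graphs with hubs, on which the observed information remains random in the limit. The MLE is consistent, asymptotically normal and efficient when $t\sum_i n_i^{-1}\to\infty$, and otherwise no estimator is consistent. In the model with one parameter per node and per neighbour, the error for the whole parameter vector has order $(\sum_i(n_i+1)^2/t)^{1/2}$, and it has order $(d^3/t)^{1/2}$ for an unrestricted drift. These last two bounds need no moment of the jumps.
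\end{abstract}

\noindent{\bf Keywords:} Ornstein-Uhlenbeck processes, L\'evy noise, large networks, maximum likelihood, Berry-Esseen bound, total variation, Malliavin calculus.

\section{Introduction}

Network autoregressions describe many interacting time series with few parameters, by letting each series react to its own past and to the average of its neighbours \citep{zhu,armillotta}. Their continuous-time counterpart is the Graph Ornstein-Uhlenbeck (GrOU) process of \citet{cv}. The main results of that article, Theorems 4.1.3 and 4.2.3 in its arXiv version, state that the maximum likelihood estimators (MLEs) are asymptotically normal and efficient as the horizon $t$ grows, for a fixed graph and a square-integrable process. The theory has since been extended to high-frequency data \citep{cvhf}, higher-order dynamics \citep{lucchese} and edge-indexed series \citep{chen}.

In all these limit theorems the number of series $d$ is fixed, a restriction pointed out in Remark 3.1 of \citet{chen}. Yet network data often consist of many nodes observed over a short period. In this article we determine how the horizon and the graph together govern the accuracy of the Gaussian approximation.

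Growing networks have been studied in related models. \citet{zhu} and \citet{armillotta} impose conditions on the graph under which the normalised information has a deterministic limit, and \citet{yin} treat finitely many linear combinations of node-level coefficients when $d\le t$. For spatial autoregressions, large degrees are known to slow down estimation \citep{lee}. \citet{hayes} bound the least squares error from below through the Frobenius norm of the row-normalised adjacency matrix, and the same norm will appear here. \citet{pesaran} admit hubs whose influence grows slowly enough. For L\'evy-driven Ornstein-Uhlenbeck (OU) processes, \citet{ds} and \citet{dj} obtain high-dimensional risk bounds under moment conditions, while \citet{gushchin} find a mixed normal limit for the scalar MLE when the jumps have regularly varying tails.

First, we consider the two-parameter model. Let $h$ be the sum of the inverse degrees. For centred noise of bounded covariance, we prove a total variation bound of order $(th)^{-1/2}$, simultaneously for all undirected graphs and all $t\ge1$, and we show that this order cannot be improved. The condition $th\to\infty$ is also necessary for any estimator to be consistent. No law of large numbers for the information is used, and on some of these graphs none holds.

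Second, we prove a finite-sample convolution theorem, which shows that the MLE is efficient in the same generality.

Finally, we treat the node-level model, where the number of parameters grows with the graph. We approximate the joint law of all studentised coefficients, with an error determined by the sum of the squared degrees and with a matching lower bound. For an unrestricted drift the resulting condition is $t\gg d^3$. It recalls the transition from Wishart to Gaussian matrices \citep{bubeck} and its version for entries indexed by a graph \citep{brennan}, which concern a different statistic and independent samples. To our knowledge, the bounds for both models are new even for Brownian noise.

The proofs combine Stein's method with Malliavin calculus, following \citet{np}; see \citet{nnp} for mixed Gaussian limits and \citet{bally} for localised integration by parts. Conditioning on jumps is also used by \citet{gushchin}. Our small-ball estimate is in the spirit of Norris' lemma \citep[Section 2.3]{nualart}, and the Bayesian route to convolution theorems is classical \citep{lecam}. The main point of our argument is to differentiate the studentised estimator itself, and only along the integrands of the score. The information can be almost constant in these directions even when it fluctuates strongly.

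Section \ref{s:model} describes the model and Section \ref{s:lik} the estimators. The results are stated in Section \ref{s:main}, and the longer proofs are gathered in the Appendix.

\section{The Graph Ornstein-Uhlenbeck process}\label{s:model}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $(e_k)$ for the canonical basis and $\preceq$ for the order on symmetric matrices. Square roots of matrices are symmetric. The symbol $\|\cdot\|$ denotes the norm of $\fH:=L^2([0,t];\R^d)$ and the Frobenius (Hilbert-Schmidt) norm of matrices, operators and tensors. The operator norm is $\|\cdot\|_\op$. The standard Gaussian law, in the relevant dimension, is $\gamma$, and $\dtv(F,\gamma):=\sup_E|\PP(F\in E)-\gamma(E)|$.

Our assumptions involve a single number $\kappa\ge1$. \emph{The positive constants $c,C$ depend on $\kappa$ only}, and $C_q$ depends on $\kappa$ and $q$ only. They may change from line to line.

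\subsection{The L\'evy-driven Ornstein-Uhlenbeck process}
We observe on $[0,t]$ the $\R^d$-valued solution of
\begin{equation}\label{sde}
d\YY_s=-\Q\YY_s\,ds+\Si^{1/2}d\WW_s+d\JJ_s .
\end{equation}
Here $\Si$ is positive definite, $\WW$ is a standard Brownian motion, and $\JJ$ is a L\'evy process without Gaussian part, which carries the drift and the jumps of the noise. The elements $\YY_0,\WW,\JJ$ are independent, and we put $\cG:=\sigma(\YY_0,\JJ)$. As in \citet{cv}, the characteristic triplet of the noise is known. Stationarity is not required. Our lower bounds for the Gaussian approximation are proved in the \emph{reference model}
\[
\Q=\Si=I,\qquad \JJ=0,\qquad \YY_0=0 .
\]

\subsection{The OU process on a graph}
Let $\A=(a_{ij})\in\{0,1\}^{d\times d}$ be a known non-zero adjacency matrix with zero diagonal. Put $n_i:=1\vee\sum_ja_{ij}$ and $\An:=\diag(n_1^{-1},\dots,n_d^{-1})\A$.

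\paragraph{The $\theta$-GrOU process} The drift is $\Q=\theta_1\An+\theta_2I$, where $\theta_1$ is the network effect and $\theta_2$ the momentum effect.

\paragraph{The $\psi$-GrOU process} The parameter $\psi$ lists the entries $Q_{ij}$ with $j\in\cS_i$, and the remaining entries vanish. We cover two cases.
\begin{itemize}
\item \emph{Unrestricted:} $\cS_i=\{1,\dots,d\}$ and $\Si$ is arbitrary. This is the setting of Theorem 4.2.3 of \citet{cv}.
\item \emph{Graph-restricted:} $\cS_i=\{i\}\cup\{j:a_{ij}=1\}$ and $\Si$ is diagonal.
\end{itemize}

\subsection{The effective size of a graph}
Define
\[
h:=\|\An\|^2=\sum_{i:\ \sum_ja_{ij}>0}\frac1{n_i}\ \le\ d,\qquad \omega:=\sup_{k\ge0}\|\An^k\|_\op .
\]
Hubs can make $\omega$ large: a star has $\omega\ge\sqrt{d-1}$. The Frobenius norms of the powers of $\An$ behave much better.

\begin{proposition}\label{p:graph}
If the graph is undirected, then $\|\An^k\|^2\le h$ for all $k\ge1$, and $\omega^2\le h$.
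\end{proposition}
\begin{proof}
Isolated nodes give zero rows and columns, so we discard them. Let $N:=\diag(n_i)$ and $S:=N^{-1/2}\A N^{-1/2}$. The matrix $S$ is symmetric and similar to the stochastic matrix $\An$, so $\|S\|_\op\le1$. Row $i$ of $\An^k$ is the average of the rows of $\An$ with weights $(\An^{k-1})_{il}$, and row $l$ of $\An$ has squared norm $1/n_l$. By convexity, with $x:=(n_i^{-1/2})_i$,
\[
\|\An^k\|^2\le\sum_{i,l}(\An^{k-1})_{il}\,n_l^{-1}=x^\top S^{k-1}x\le|x|^2=h .
\]
The neighbours of a node of maximal degree contribute at least $1$ to $h$, so $\omega^2\le1\vee h=h$.
\end{proof}

\section{Likelihood and estimators}\label{s:lik}

\subsection{The likelihood function}
The jumps of $\YY$ and the triplet determine $\JJ$, so $\YY^c:=\YY-\YY_0-\JJ$ is observed. For a fixed initial law, Girsanov's theorem applied conditionally on $\cG$ gives the likelihood ratio with respect to $\Q=0$:
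\begin{equation}\label{lik}
\exp\Big(-\int_0^t(\Q\YY_s)^\top\Si^{-1}d\YY^c_s-\frac12\|\Si^{-1/2}\Q\YY\|^2\Big).
\end{equation}
The quadratic variation satisfies $[\YY]_t\succeq t\Si$. Hence, almost surely, $\|B\YY\|>0$ for all matrices $B\ne0$, and \eqref{lik} has a unique maximiser on any linear space of drifts.

\subsection{The case of the $\theta$-GrOU process}
Put $u_1^\circ:=\Si^{-1/2}\An\YY$ and $u_2^\circ:=\Si^{-1/2}\YY$. The log-likelihood equals $\theta^\top\HH_t-\frac12\theta^\top[\HH]_t\theta$, where
\[
\HH_t:=-\Big(\int_0^t(u^\circ_{k,s})^\top\Si^{-1/2}d\YY^c_s\Big)_{k=1,2},\qquad [\HH]_t:=(\langle u_k^\circ,u_l^\circ\rangle)_{k,l=1,2}.
\]
The MLE is $\widehat\theta=[\HH]_t^{-1}\HH_t$. By \eqref{sde}, its studentised error is
\begin{equation}\label{Ztheta}
Z^\theta:=[\HH]_t^{1/2}(\widehat\theta-\theta)=-[\HH]_t^{-1/2}\Big(\int_0^t(u^\circ_{k,s})^\top d\WW_s\Big)_{k=1,2}.
\end{equation}

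\subsection{The case of the $\psi$-GrOU process}
Let $\K:=\int_0^t\YY_s\YY_s^\top ds$, and let $\K_i$ be its principal submatrix indexed by $\cS_i$. The observed information $[\mathbb I]_t$ equals $\K\otimes\Si^{-1}$ in the unrestricted case, where the score is $-\int_0^t\YY_s\otimes\Si^{-1/2}d\WW_s$. In the graph-restricted case the likelihood factorises over the rows of $\Q$, and $[\mathbb I]_t$ is block diagonal with blocks $\K_i/\Sigma_{ii}$. In both cases, up to the order of the coordinates, the MLE $\widehat\psi$ satisfies
\begin{equation}\label{Zpsi}
Z^\psi:=[\mathbb I]_t^{1/2}(\widehat\psi-\psi)=-\Big(\K_i^{-1/2}\int_0^t(Y^{(j)}_s)_{j\in\cS_i}\,dW^{(i)}_s\Big)_{i=1,\dots,d}.
\end{equation}

\section{Asymptotic theory for the MLEs on arbitrary graphs}\label{s:main}

\subsection{Asymptotics for $\theta$-GrOU}

\begin{assumption}\label{a:theta}
We have $t\ge1$, $|\theta|\le\kappa$, $\kappa^{-1}I\preceq\Si\preceq\kappa I$,
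\[
\int_0^te^{-(\theta_2-|\theta_1|)s}ds\le\kappa\qquad\text{and}\qquad\sup_{k\ge1}\|\An^k\|^2\le\kappa h .
\]
\end{assumption}
The integral condition holds for all $t$ if $\theta_2-|\theta_1|\ge1/\kappa$. On bounded horizons it also admits unstable parameters. The last condition holds for \emph{every} undirected graph, by Proposition \ref{p:graph}. It also holds for every directed graph with $\max_in_i\le\kappa$, because $\|\An^k\|^2$ is at most the number of non-zero rows of $\An$.

The next assumption is used only where it is mentioned.

\begin{assumption}\label{a:mom}
We have $\E\JJ_1=0$, $\E(\JJ_1\JJ_1^\top)\preceq\kappa I$, $\E|\YY_0|^2\le\kappa d$ and $\E|\An^k\YY_0|^2\le\kappa h$ for all $k\ge1$.
\end{assumption}
Under Assumption \ref{a:theta} and after enlarging $\kappa$, the conditions on $\YY_0$ hold if $\E(\YY_0\YY_0^\top)\preceq\kappa I$. By \eqref{series} below, they also hold for the stationary law when $\theta_2-|\theta_1|\ge1/\kappa$.

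We start with a lower bound on the information. Set $J_0:=t\diag(h,d)$.

\begin{lemma}\label{l:info}
Suppose that Assumption \ref{a:theta} holds. Let $\bar J:=\E([\HH]_t\mid\cG)$ and $X:=\bar J^{-1/2}[\HH]_t\bar J^{-1/2}$. Then, almost surely, $\bar J\succeq cJ_0$ and $\E(\|X^{-1}\|_\op^q\mid\cG)\le C_q$ for all $q\ge1$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:info}.\end{proof}

Our main result is the following.

\begin{theorem}\label{t:theta}
Suppose that Assumption \ref{a:theta} holds.
\begin{enumerate}
\item For every L\'evy process $\JJ$ and every initial law,
\[
\E\big[th(\widehat\theta_1-\theta_1)^2+td(\widehat\theta_2-\theta_2)^2\big]\le C\qquad\text{and}\qquad\dtv(Z^\theta,\gamma)\le\frac{C\omega}{\sqrt{th}} .
\]
\item If Assumption \ref{a:mom} also holds, then
\[
\dtv(Z^\theta,\gamma)\le\frac{C}{\sqrt{th}} .
\]
\item In the reference model on any disjoint union of complete graphs of equal size, $\dtv(Z^\theta,\gamma)\ge c/\sqrt{th}$ whenever $th\ge C$.
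\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:theta}.\end{proof}

For a fixed graph, directed or not, and $\theta_2>|\theta_1|$, Assumption \ref{a:theta} holds with $\kappa$ independent of $t$. Part 1 therefore contains the central limit theorem of \citet[Theorem 4.1.3]{cv}, with a rate and without its moment conditions. The bound in part 1 is at most $C/\sqrt t$ on all undirected graphs, and at most $C/\sqrt{th}$ on regular ones.

\begin{remark}\label{r:star}
Part 2 goes beyond local asymptotic normality. Take the reference model on a star with centre $1$, fix $t$ and let $d\to\infty$. Then $h\sim d$, and the first entry of $[\HH]_t/d$ converges to the non-degenerate random variable $\int_0^t(Y^{(1)}_s)^2ds$. Nevertheless, $\dtv(Z^\theta,\gamma)\le C/\sqrt{td}$.
\end{remark}

We can now characterise the designs for which the likelihood theory is valid.

\begin{corollary}\label{c:iff}
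Let $\Theta\subset\{\theta_2>|\theta_1|\}$ be compact with non-empty interior. Consider any sequence of undirected graphs, horizons, noises and initial laws, not depending on $\theta$, for which Assumptions \ref{a:theta} and \ref{a:mom} hold on $\Theta$ with a common $\kappa$. The following are equivalent:
\begin{enumerate}
\item $th\to\infty$;
\item uniformly on $\Theta$, the MLE is consistent and $\dtv(Z^\theta,\gamma)\to0$;
\item some estimator of $\theta_1$ is consistent at every point of $\Theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{t:theta} shows that 1 implies 2, and 2 clearly implies 3. Take distinct $\theta,\theta'\in\Theta$ with $\theta_2=\theta_2'$. By \eqref{lik} and the moment bound \eqref{Ymom} below, the Kullback-Leibler divergence between the two laws is
\[
\mathrm{KL}=\tfrac12(\theta_1-\theta_1')^2\,\E_\theta\|\Si^{-1/2}\An\YY\|^2\le Cth .
\]
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma 2.6]{tsybakov}. Hence 3 fails if $th$ is bounded along a subsequence.
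\end{proof}

Without isolated nodes, Jensen's inequality gives $h\ge d/\bar n$, where $\bar n$ is the average degree. One unit of time thus suffices on all large trees and planar graphs, whatever their hubs. On the complete graph $h\le2$, and no number of nodes compensates for a bounded horizon.

In view of Remark \ref{r:star}, we formulate efficiency with the observed information as the scale.

\begin{theorem}\label{t:eff}
Let $r>0$ and $\Theta_r:=\theta+rJ_0^{-1/2}[-1,1]^2$. Suppose that Assumption \ref{a:theta} holds on $\Theta_r$ and that the initial law does not depend on the parameter. There is a probability $\Pi$ on $\Theta_r$ with the following property. If the parameter $\vartheta$ is drawn from $\Pi$, then for every estimator $T$ there is a probability $\mu$ on $\R^2$ such that
\[
\dtv\big([\HH]_t^{1/2}(T-\vartheta),\ \gamma*\mu\big)\le C/r .
\]
In particular, for every symmetric convex set $E\subset\R^2$,
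\[
\inf_{\vartheta\in\Theta_r}\PP_\vartheta\big([\HH]_t^{1/2}(T-\vartheta)\in E\big)\le\gamma(E)+C/r .
\]
\end{theorem}
\begin{proof}See Appendix \ref{pf:eff}.\end{proof}

Under Assumption \ref{a:mom}, the MLE achieves the value $\gamma(E)$ up to $C/\sqrt{th}$ at every point of $\Theta_r$. Letting $th\to\infty$ and then $r\to\infty$ shows that it is asymptotically efficient.

\subsection{Asymptotics for $\psi$-GrOU}
Put $p_i:=\#\cS_i$, $p_i':=\#\{j:i\in\cS_j\}$ and
\[
\Delta:=\frac12\sum_{i=1}^d(p_i^2+p_i'^2).
\]
In the unrestricted case $\Delta=d^3$. For an undirected graph without isolated nodes, $\Delta=\sum_i(n_i+1)^2$.

\begin{assumption}\label{a:psi}
We have $t\ge1$, $\|\Q\|_\op\le\kappa$, $\kappa^{-1}I\preceq\Si\preceq\kappa I$ and $\int_0^t\|e^{-s\Q}\|_\op\,ds\le\kappa$.
\end{assumption}

\begin{theorem}\label{t:psi}
\begin{enumerate}
\item Under Assumption \ref{a:psi}, for every L\'evy process $\JJ$ and every initial law,
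\[
\dtv(Z^\psi,\gamma)\le C\sqrt{\Delta/t}.
\]
\item In the reference model, for every undirected graph and in the unrestricted case,
\[
\dtv(Z^\psi,\gamma)\ge c\min\big(1,\sqrt{\Delta/t}\big)\qquad\text{whenever }t\ge C\max_ip_i^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:psi}.\end{proof}

The bound covers all Borel sets in dimension $\sum_ip_i$, and hence confidence ellipsoids, simultaneous intervals and edge-wise multiple tests at once. For fixed $d$ and a stationary square-integrable process, $\K/t$ converges by ergodicity, and Slutsky's lemma recovers the central limit theorem of \citet[Theorem 4.2.3]{cv}. In the unrestricted reference model, part 2 shows that the joint Gaussian approximation fails throughout the range $Cd^2\le t\le d^3$.

\section{Conclusion}
Two degree statistics govern likelihood inference for the GrOU process. In the two-parameter model the effective sample size is $t\sum_in_i^{-1}$, and under Assumption \ref{a:mom} no other feature of an undirected graph affects whether the theory applies. In the node-level model, the horizon needed for joint normality has order $\sum_i(n_i+1)^2$.

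We have kept continuous observation and a known noise triplet. We have not determined how far Assumption \ref{a:mom} can be weakened on graphs with hubs, nor treated directed graphs that violate Assumption \ref{a:theta}. These questions, and that of discrete sampling on growing graphs, are left for future work.

\appendix
\section{Proofs}

\subsection{Notations and preliminary results}\label{pf:not}
Unless stated otherwise, we fix $(\YY_0,\JJ)$ and integrate over $\WW$ only. A conditional bound on $\dtv(\cdot,\gamma)$ gives an unconditional one by taking expectations. We have $\YY=m+G$, where $m$ is deterministic and bounded on $[0,t]$, and
\[
G_s:=\int_0^se^{-(s-r)\Q}\Si^{1/2}d\WW_r .
\]
For $f\in\fH$, put $(Rf)(s):=\int_0^se^{-(s-r)\Q}f(r)\,dr$.

Let $D$ be the Malliavin derivative, $D_wU:=\langle DU,w\rangle$, and let $\delta$ be the Skorohod integral, which extends the It\^o integral. We use the following standard facts \citep{nualart,np,anderson}. The variables to which we apply (T1) and (T2) have derivatives of all orders in all $L^q$.
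\begin{itemize}
\item[(T1)] $\E[U\delta(w)]=\E D_wU$, \ $\delta(Uw)=U\delta(w)-D_wU$ \ and \ $\E\delta(w)^2\le\E\|w\|^2+\E\|Dw\|^2$.
\item[(T2)] $\mathrm{Var}\,U\le\E\|DU\|^2$.
\item[(T3)] If a Hilbert-valued $U$ lies in the sum of the Wiener chaoses of order at most two, then $\E\|DU\|^2\le2\E\|U\|^2$, and $\E\|U\|^q\le C_q(\E\|U\|^2)^{q/2}$ with $C_q$ depending on $q$ only.
\item[(T4)] If $\zeta$ is a centred Gaussian element of a separable Hilbert space and $E$ is closed, convex and symmetric, then $\PP(x+\zeta\in E)\le\PP(\zeta\in E)$ for all $x$.
\end{itemize}

Call $w$ \emph{affine} if $w_s=w^0_s+\int_0^sk(s,r)\,d\WW_r$ with deterministic square-integrable $w^0$ and $k$. Its derivative is the Volterra operator $V_w$ with kernel $k$, and $\|V_w\|^2\le\E\|w\|^2$. For instance, $V_\YY=R\Si^{1/2}$. If $u$ and $w$ are affine, then $V_wu$ is affine with derivative $V_wV_u$, and
\begin{equation}\label{comm}
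D_uw=V_wu,\qquad D_u\delta(w)=\langle u,w\rangle+\delta(V_wu).
\end{equation}
For the last identity, multiply $D_r\delta(w)=w_r+\int_r^tk(s,r)^\top d\WW_s$ by $u_r$, which may be moved inside the It\^o integral, and use the stochastic Fubini theorem.

Let $u^\circ_1,\dots,u^\circ_p$ be affine with almost surely invertible Gram matrix $J$. Set $\bar J:=\E J$ and
\begin{gather*}
u_k:=\sum_l(\bar J^{-1/2})_{kl}u_l^\circ,\qquad V_k:=V_{u_k},\qquad \partial_k:=D_{u_k},\\
M_k:=\delta(u_k),\qquad X_{kl}:=\langle u_k,u_l\rangle,\qquad \Xi_{kl}:=\delta(V_lu_k).
\end{gather*}
Then, for $a\in\R^p$,
\begin{equation}\label{basic}
\E X=\E MM^\top=I,\qquad\partial_kM_l=X_{kl}+\Xi_{kl},\qquad\Big\|\sum_ka_kV_k\Big\|\le|a| .
\end{equation}
Up to sign, both \eqref{Ztheta} and \eqref{Zpsi} have the form
\[
F:=J^{-1/2}(\delta(u_k^\circ))_k=\Phi(X)M,\qquad\text{where }\Phi(X):=(\bar J^{1/2}X\bar J^{1/2})^{-1/2}\bar J^{1/2}.
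\]
Large jumps can make $\bar J$ arbitrarily ill-conditioned, so we need bounds on $\Phi$ that do not involve $\bar J$.

\begin{lemma}\label{l:phi}
Let $X$ be positive definite, $x:=\|X^{-1}\|_\op$, and let $H_1,H_2$ be symmetric. Then $\Phi(I)=I$, $\Phi(X)X\Phi(X)^\top=I$, $\|\Phi(X)\|_\op=x^{1/2}$,
\[
\|\Phi'(X)[H_1]\|\le x^{3/2}\|H_1\|\qquad\text{and}\qquad\|\Phi''(X)[H_1,H_2]\|\le4x^{5/2}\|H_1\|\|H_2\| .
\]
If $\bar J=\diag(\alpha_k^2)$ with $\alpha_k>0$, then $(\Phi'(I)[H])_{lk}=-H_{lk}\,\alpha_k/(\alpha_k+\alpha_l)$.
\end{lemma}
\begin{proof}
The first two identities are immediate. They give $\Phi^\top\Phi=X^{-1}$, hence the third. Let $L:=(\bar J^{1/2}X\bar J^{1/2})^{1/2}$ have eigenvalues $\alpha_k$. If $LU+UL=B$, then in an eigenbasis $(L^{-1}U)_{lk}=B_{lk}/(\alpha_l(\alpha_l+\alpha_k))$. Hence $\|L^{-1}U\|\le\|L^{-1}BL^{-1}\|$.

The derivatives $L_1,L_2,L_{12}$ of $L$ in the directions $H_1,H_2$ are symmetric and solve
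\[
LL_i+L_iL=\bar J^{1/2}H_i\bar J^{1/2},\qquad LL_{12}+L_{12}L=-L_1L_2-L_2L_1 .
\]
Therefore $\|L^{-1}L_i\|\le\|\Phi H_i\Phi^\top\|\le x\|H_i\|$ and $\|L^{-1}L_{12}\|\le2x^2\|H_1\|\|H_2\|$. The remaining claims follow from
\[
\Phi'[H_1]=-L^{-1}L_1\Phi,\qquad\Phi''[H_1,H_2]=(L^{-1}L_1L^{-1}L_2+L^{-1}L_2L^{-1}L_1-L^{-1}L_{12})\Phi .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:stein}
Let $U,\eta$ be integrable random vectors and $\chi$ a $[0,1]$-valued random variable. Suppose that
\[
\E[\chi\dv g(U)]=\E[(\chi U+\eta)^\top g(U)]
\]
for all smooth vector fields $g$ that are bounded together with their derivatives. Then $\dtv(U,\gamma)\le\E(1-\chi)+\E|\eta|$.
\end{lemma}
\begin{proof}
Let $\phi$ be smooth, compactly supported and $[0,1]$-valued. With the Mehler semigroup $P_s\phi(z):=\int\phi(e^{-s}z+\sqrt{1-e^{-2s}}y)\gamma(dy)$, the field $g:=-\int_0^\infty\nabla P_s\phi\,ds$ solves Stein's equation $\dv g(z)-z^\top g(z)=\phi(z)-\gamma(\phi)$. Gaussian integration by parts gives $|\nabla P_s\phi|\le e^{-s}/\sqrt{2\pi(1-e^{-2s})}$, so $|g|\le1$. Multiply Stein's equation at $U$ by $\chi$, take expectations and use $|\phi-\gamma(\phi)|\le1$.
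\end{proof}

We fix a smooth function $\chi_0:\R_+\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$.

\subsection{Two bounds for studentised integrals}
The first bound does not require $X$ to be close to $I$.

\begin{proposition}\label{p:A}
Let $p=2$ and suppose that $\E\|X^{-1}\|_\op^q\le C_q$ for all $q$. Then $\dtv(F,\gamma)\le C\varepsilon$, where
\[
\varepsilon^2:=\max_{j,k,l}\ \max\big(\E\|V_lu_k\|^2,\ \E\|V_lV_ku_j\|^2\big).
\]
\end{proposition}
\begin{proof}
We may assume $\varepsilon\le1$. Write $O(a)$ for a variable whose $L^q$ norm is at most $C_qa$ for every $q$. By (T3), $u_k$, $M$ and $X$ are $O(1)$, while $V_lu_k$, $V_lV_ku_j$ and their It\^o integrals are $O(\varepsilon)$. By \eqref{comm},
\begin{gather*}
\partial_kX_{ll'}=\langle V_lu_k,u_{l'}\rangle+\langle u_l,V_{l'}u_k\rangle,\qquad\partial_j(V_lu_k)=V_lV_ku_j,\\
\partial_j\Xi_{kl}=\langle u_j,V_lu_k\rangle+\delta(V_lV_ku_j).
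\end{gather*}
So $\partial_kX$, $\partial_j\partial_kX$, $\Xi$ and $\partial_j\Xi$ are $O(\varepsilon)$. By Lemma \ref{l:phi}, $S:=\Phi(X)$ is $O(1)$, while $\partial_kS$ and $\partial_j\partial_kS$ are $O(\varepsilon)$.

Let $T_{kl}:=\partial_kF_l$. By \eqref{basic}, $T=XS^\top+T'$ with $T'_{kl}=(\Xi S^\top)_{kl}+((\partial_kS)M)_l$. Since $SXS^\top=I$, we get $ST=I+\Gamma$, where $\Gamma:=ST'$ and $\partial_j\Gamma$ are $O(\varepsilon)$. Put $\chi:=\chi_0(\|\Gamma\|^2)$ and $\Lambda:=\chi(I+\Gamma)^{-1}S$, with $\Lambda:=0$ where $\chi=0$. Then
\[
\Lambda T=\chi I,\qquad\Lambda-\chi S=O(\varepsilon),\qquad\partial_k\Lambda=O(\varepsilon).
\]
The chain rule and (T1) give
\[
\E[\chi\dv g(F)]=\sum_{j,k}\E\big[\Lambda_{jk}\,\partial_k(g_j(F))\big]=\sum_{j,k}\E\big[g_j(F)(\Lambda_{jk}M_k-\partial_k\Lambda_{jk})\big].
\]
Thus Lemma \ref{l:stein} applies with $\eta=(\Lambda-\chi S)M-\sum_k(\partial_k\Lambda)e_k=O(\varepsilon)$. Finally, $\E(1-\chi)\le8\E\|\Gamma\|^2\le C\varepsilon^2$.
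\end{proof}

The second bound tracks the dimension and has a converse.

\begin{proposition}\label{p:B}
Suppose that $J$ is block diagonal with blocks of sizes $p_i$. Let $\tau,\varepsilon>0$ satisfy
\begin{equation}\label{B}
\sum_{k\in\text{block }i}\|V_kf\|^2\le\tau^2\|f\|^2,\qquad\tau^2\sum_ip_i^2\le\varepsilon^2,\qquad\sum_{k,l}\E\|V_lu_k\|^2\le\varepsilon^2,
\end{equation}
the first inequality for all $i$ and $f\in\fH$. Then $\dtv(F,\gamma)\le C\varepsilon$ with an absolute constant $C$. Moreover, let
\[
\beta:=\sum_k\Phi'(I)[\E\partial_kX]\,e_k .
\]
For every $c_0>0$ there is $c_1>0$, depending only on $c_0$, such that $|\beta|\ge c_0\varepsilon$ and $\varepsilon\le c_1$ imply $\dtv(F,\gamma)\ge c_1\varepsilon$.
\end{proposition}
\begin{proof}
We may assume $\varepsilon\le1$. In Steps 1 and 2 all objects refer to a single block of size $n$, so that $n\tau\le1$.

\emph{Step 1: derivatives of $X$ and $M$.} We have $D_fX_{kl}=\langle V_kf,u_l\rangle+\langle u_k,V_lf\rangle$, $\|V_k\|_\op\le\tau$ and $\sum_l\langle u_l,f\rangle^2\le\|X\|_\op\|f\|^2$. With \eqref{B} and (T2), this gives
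\begin{equation}\label{DX}
\|D_fX\|\le2\tau\|X\|_\op^{1/2}\|f\|,\qquad\E\|X-I\|^2\le\E\|DX\|^2\le4n^2\tau^2 .
\end{equation}
For a fixed symmetric $H$, the tensor $D^2\tr(HX)$ is deterministic and is the kernel of the first-chaos part of $D\tr(HX)$. So, by \eqref{DX},
\begin{equation}\label{D2X}
\|D^2\tr(HX)\|^2\le\E\|D\tr(HX)\|^2\le C\tau^2\|H\|^2 .
\end{equation}
Next, $D^2M_k=V_k+V_k^*$. Let $X'_{kl}:=\langle DM_k,DM_l\rangle$. By (T3), $\E X'\preceq2I$, and then $\mathrm{Var}\,X'_{kl}\le32\tau^2$ by (T2). Since $\|DM\|_\op^2=\|X'\|_\op\le2+\|X'-\E X'\|$, we obtain $\E\|DM\|_\op^4\le C$.

\emph{Step 2: the effect of studentisation.} Define
\[
\Psi(X):=\chi_0(\|X-I\|^2)(\Phi(X)-I),\qquad\rho:=\Psi(X)M .
\]
The map $\Psi$ vanishes at $I$ and outside $\{\|X-I\|\le1/2\}$. By Lemma \ref{l:phi}, its first two derivatives are bounded by an absolute constant, as multilinear maps for the Frobenius norm. We claim that
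\begin{equation}\label{rho}
\E\big(|\rho|^2+\|D\rho\|^2+\|D^2\rho\|^2\big)\le Cn^2\tau^2,\qquad|\E\rho-\beta|\le Cn^2\tau^2 .
\end{equation}

For fixed $y\in\R^n$ and $j\le n$, the scalar function $\varphi(X):=e_j^\top\Psi(X)y$ has first and second derivatives bounded by $C|y|$. By \eqref{DX}, $\|D\varphi(X)\|\le C\tau|y|$. Further,
\[
D^2\varphi(X)=\varphi'(X)[D^2X]+\varphi''(X)[DX,DX].
\]
The first term has norm at most $C\tau|y|$ by \eqref{D2X}. The second has rank at most $n^2$ and operator norm at most $C\tau^2|y|$, so its norm is at most $Cn\tau^2|y|\le C\tau|y|$. Sum the squares over $j$, substitute $y=M$ and use $\E|M|^2=n$. Abbreviating $\Psi(X)$ to $\Psi$, we find
\[
\E\|(D\Psi)M\|^2+\E\|(D^2\Psi)M\|^2\le Cn^2\tau^2 .
\]
The other terms in Leibniz's formula for $D\rho$ and $D^2\rho$ are bounded by
\begin{gather*}
\|\Psi\,DM\|\le C\|X-I\|\|DM\|_\op,\qquad\|\Psi\,D^2M\|\le2\|\Psi\|\le C\|X-I\|,\\
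\Big(\sum_j\Big\|\sum_kD\Psi_{jk}\otimes DM_k\Big\|^2\Big)^{1/2}\le C\|DX\|\|DM\|_\op ,
\end{gather*}
where the bound on $\Psi D^2M$ uses \eqref{basic}. By Step 1, (T3) and the Cauchy-Schwarz inequality, each has $L^2$ norm at most $Cn\tau$.

By (T1), $\E\rho=\sum_k\E\,\Psi'(X)[\partial_kX]e_k$, and $\E\|\partial_kX\|^2\le C\tau^2$ by \eqref{DX} and (T3). So $|\E\rho|\le Cn\tau$, and (T2) completes the first bound in \eqref{rho}. Replacing $\Psi'(X)$ by $\Psi'(I)=\Phi'(I)$ changes $\E\rho$ by at most $C\sum_k\E(\|X-I\|\|\partial_kX\|)\le Cn^2\tau^2$, which is the second bound.

\emph{Step 3: the upper bound.} We now assemble the blocks. Summing \eqref{DX} and \eqref{rho}, and applying the It\^o isometry, \eqref{B} and (T3) to $\Xi$, we see that
\begin{equation}\label{small}
X-I,\ DX,\ \Xi,\ D\Xi,\ \rho,\ D\rho,\ D^2\rho\quad\text{have $L^2$ norms at most }C\varepsilon,
\end{equation}
and that $|\E\rho-\beta|\le C\varepsilon^2$. The vector $F':=M+\rho$ equals $F$ when $\|X-I\|^2\le1/8$. Hence $\PP(F\ne F')\le C\varepsilon^2$.

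Write $(\partial_kF'_l)_{k,l}=I+\Gamma$, where $\Gamma=X-I+\Xi+(\partial_k\rho_l)_{k,l}$. Note that
\[
D_f\partial_k\rho_l=D^2\rho_l[f,u_k]+\langle D\rho_l,V_kf\rangle .
\]
On $\Omega_0:=\{\|X-I\|\le1/2\}$ we have $\|X\|_\op\le3/2$, and therefore
\[
\|(\partial_k\rho_l)_{k,l}\|\le2\|D\rho\|,\qquad\|D(\partial_k\rho_l)_{k,l}\|\le2\|D^2\rho\|+\sqrt p\,\tau\|D\rho\| .
\]
Here $\sqrt p\,\tau\le\varepsilon\le1$. Thus $\Upsilon:=1_{\Omega_0}(\|X-I\|+\|DX\|+\|\Gamma\|+\|D\Gamma\|)$ satisfies $\E\Upsilon^2\le C\varepsilon^2$. Put
\[
\chi:=\chi_0(\|X-I\|^2+\|\Gamma\|^2),\qquad\Lambda:=\chi\big((I+\Gamma)^{-1}-I\big),\qquad w_j:=\sum_k\Lambda_{jk}u_k .
\]
Then $\E(1-\chi)\le\PP(\Omega_0^c)+8\E\Upsilon^2\le C\varepsilon^2$ and $\|D\chi\|+\|\Lambda\|+\|D\Lambda\|\le C\Upsilon$. Since $Dw_j=\sum_kD\Lambda_{jk}\otimes u_k+\sum_k\Lambda_{jk}V_k$, (T1) and \eqref{basic} give
\[
\sum_j\E\delta(w_j)^2\le C\,\E\big(\|\Lambda\|^2+\|D\Lambda\|^2\big)\le C\varepsilon^2 .
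\]
By the chain rule, $\chi\dv g(F')=\sum_j\langle D(g_j(F')),\chi u_j+w_j\rangle$. So, by (T1), Lemma \ref{l:stein} applies to $F'$ with $\eta_j=-\chi\rho_j-\partial_j\chi+\delta(w_j)$. As $\E|\eta|\le C\varepsilon$, the upper bound follows.

\emph{Step 4: the lower bound.} Let $a:=\beta/|\beta|$, $U:=a^\top M$, $U':=a^\top\rho$ and $f(s):=\E\sin(sU)$ for $s\in[0,1]$. By (T1) and \eqref{basic},
\[
f'(s)=\E[U\cos(sU)]=-s\,\E\big[a^\top(X+\Xi)a\,\sin(sU)\big].
\]
By \eqref{small}, $|f'(s)+sf(s)|\le Cs\varepsilon$, and so $|f(s)|\le Cs^2\varepsilon$. We also have $\E U^2=1$, $\E U'^2\le C\varepsilon^2$ and $\E U'\ge|\beta|-C\varepsilon^2$. Taylor's formula and $|1-\cos x|\le|x|$ yield
\[
\E\sin(sa^\top F')\ge f(s)+s\E[U'\cos(sU)]-\tfrac12s^2\E U'^2\ge s|\beta|-Cs^2\varepsilon-C\varepsilon^2 .
\]
This test function has mean zero under $\gamma$, and $\PP(F\ne F')\le C\varepsilon^2$. Hence
\[
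2\dtv(F,\gamma)\ge(c_0s-Cs^2-C\varepsilon)\,\varepsilon .
\]
Choose $s$ small in terms of $c_0$, and then $c_1$ small.
\end{proof}

\subsection{Proof of Lemma \ref{l:info}}\label{pf:info}
\emph{Step 1: upper bounds.} With $r_k(s):=e^{-\theta_2s}(-\theta_1s)^k/k!$,
\begin{equation}\label{series}
e^{-s\Q}=\sum_{k\ge0}r_k(s)\An^k,\qquad\sum_{k\ge0}|r_k(s)|=\lambda(s):=e^{-(\theta_2-|\theta_1|)s}.
\end{equation}
On $[0,t]$ we have $\lambda(s)=1-(\theta_2-|\theta_1|)\int_0^s\lambda\le1+2\kappa^2$, so $\int_0^t\lambda^2\le C$.

Let $B:=a_1\An+a_2I\ne0$. The diagonal of $\An$ vanishes, so $v^2:=t\|B\|^2=a^\top J_0a$. The rows of $\An^k$ have norm at most $1$. Hence, for all $k\ge0$,
\[
\|B\An^k\|\le|a_1|\sqrt{\kappa h}+|a_2|\sqrt d\le C\|B\| .
\]
It follows that $\|Be^{-s\Q}\|+\|B\Q e^{-s\Q}\|\le C\lambda(s)\|B\|$, and the It\^o isometry gives
\begin{equation}\label{upper}
\E\|BG\|^2+\E\|B\Q G\|^2\le Cv^2 .
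\end{equation}

\emph{Step 2: a small-ball estimate.} Split $[0,t]$ into $n$ intervals of length $\ell=t/n\le1$. Let $\varphi_j(s):=\sqrt{2/\ell}\,\sin(\pi s/\ell)$ on the $j$-th interval and $\varphi_j:=0$ elsewhere. Integration by parts gives
\[
\xi_j:=\int_0^t\varphi_j\,B\Si^{1/2}d\WW=-\int_0^t\varphi_j'\,BG\,ds+\int_0^t\varphi_j\,B\Q G\,ds .
\]
Both $(\varphi_j)$ and $(\ell\varphi_j'/\pi)$ are orthonormal, so Bessel's inequality yields
\begin{equation}\label{bessel}
\Big(\sum_j|\xi_j|^2\Big)^{1/2}\le\frac\pi\ell\|BG\|+\|B\Q G\| .
\end{equation}
The $\xi_j$ are i.i.d.\ centred Gaussian vectors with $\sigma^2:=\E|\xi_j|^2\ge\|B\|^2/\kappa$ and $\E|\xi_j|^4\le3\sigma^4$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\[
\PP\Big(\sum_j|\xi_j|^2\le\frac{n\sigma^2}2\Big)\le e^{-n/24}\le e^{-1/(24\ell)},\qquad\text{where }\frac{n\sigma^2}2\ge\frac{v^2}{2\kappa\ell}.
\]
By \eqref{upper} and (T3), $\PP(\|B\Q G\|^2\ge v^2/(8\kappa\ell))\le C_q\ell^q$. Outside these two events, \eqref{bessel} forces $\|BG\|^2\ge\ell v^2/(8\pi^2\kappa)$. Since $t\ge1$, every interval $[x/2,x]$ with $0<x\le1$ contains an admissible $\ell$. Therefore
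\begin{equation}\label{ball}
\PP(\|BG\|^2\le xv^2)\le C_qx^q\qquad(x>0,\ q\ge1).
\end{equation}
In particular, $a^\top\bar Ja\ge\kappa^{-1}\E\|BG\|^2\ge cv^2$, which is the first claim.

\emph{Step 3: negative moments.} Let $|a|=1$. Write $\sum_ka_ku_k=\mu+\zeta$, where $\mu$ is deterministic and $\zeta=\Si^{-1/2}BG$ for some $B$ of the above form. Put $s^2:=\E\|\zeta\|^2=1-\|\mu\|^2$, and let $0<x\le1/16$.

If $s^2\ge\sqrt x$, then (T4), \eqref{upper} and \eqref{ball} give
\[
\PP(a^\top Xa\le x)\le\PP(\|\zeta\|^2\le\sqrt x\,s^2)\le C_qx^q .
\]
If $s^2<\sqrt x$, then $\|\mu\|\ge3/4$. In this case $a^\top Xa\le x$ forces $\|\zeta\|\ge1/2$, which has probability at most $C_qs^{4q}\le C_qx^q$ by (T3). So $\PP(a^\top Xa\le x)\le C_qx^q$ for all $x>0$ and $q\ge1$.

Take an $x$-net of the unit circle with at most $C/x$ points, for $x\le1$. On $\{\|X\|_\op\le1/x\}$ the map $a\mapsto(a^\top Xa)^{1/2}$ is $x^{-1/2}$-Lipschitz. There, $\lambda_{\min}(X)\le x$ implies $a^\top Xa\le4x$ at some point of the net. Also, $\PP(\|X\|_\op>1/x)\le C_qx^q$ by (T3). A union bound gives $\PP(\lambda_{\min}(X)\le x)\le C_qx^{q-1}$ for every $q$, which proves the second claim.\qed

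\subsection{Proof of Theorem \ref{t:theta}}\label{pf:theta}
By Lemma \ref{l:info}, $u_k=\Si^{-1/2}B_k\YY$ with
\begin{equation}\label{coef}
B_k=b_k\An+b_k'I,\qquad|b_k|\le C(th)^{-1/2},\qquad|b_k'|\le C(td)^{-1/2}.
\end{equation}
Thus $V_k=\Si^{-1/2}B_kR\Si^{1/2}$. By \eqref{series},
\begin{equation}\label{Rser}
Rf=\sum_{j\ge0}r_j*\An^jf,\qquad\sum_{j\ge0}\|r_j\|_{L^1[0,t]}\le\kappa .
\end{equation}

\emph{Part 1.} We have $\bar J^{1/2}(\widehat\theta-\theta)=-X^{-1}M$. Its second moment is at most $C$ by Lemma \ref{l:info} and (T3), and $\bar J\succeq cJ_0$. This gives the first bound. By \eqref{coef}, \eqref{Rser} and Young's inequality,
\begin{equation}\label{Vop}
\|V_k\|_\op\le C\omega/\sqrt{th}.
\end{equation}
We may assume that the right-hand side is at most $1$. Since $\E\|u_k\|^2=1$, Proposition \ref{p:A} gives the second bound.

\emph{Part 2.} In this part $\E$ denotes the unconditional expectation, and we may assume $th\ge1$. The noise in \eqref{sde} is now a square-integrable martingale with covariance at most $2\kappa I$ per unit of time. Variation of constants, \eqref{series} and the It\^o isometry give $\E|\An^j\YY_s|^2\le Ch\,(\lambda(s)^2+\int_0^s\lambda^2)$ for $j\ge1$. The same holds for $j=0$ with $d$ in place of $h$. Hence
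\begin{equation}\label{Ymom}
\E\|\YY\|^2\le Ctd,\qquad\sup_{j\ge1}\E\|\An^j\YY\|^2\le Cth .
\end{equation}
By \eqref{Rser}, the inequalities of Young and Minkowski, and $h\le d$, the bounds \eqref{Ymom} remain true when $\YY$ is replaced by $R\YY$ or $R^2\YY$.

Since $R$ commutes with $\An$,
\[
V_lu_k=\Si^{-1/2}B_lB_kR\YY,\qquad V_lV_ku_j=\Si^{-1/2}B_lB_kB_jR^2\YY .
\]
Expand these products using \eqref{coef}. The $\cG$-measurable quantity $\varepsilon$ of Proposition \ref{p:A} then satisfies
\[
\varepsilon\le C\sum_{n=2}^3\sum_{j=0}^n(th)^{-j/2}(td)^{-(n-j)/2}\ \E\big(\|\An^jR^{n-1}\YY\|^2\,\big|\,\cG\big)^{1/2}.
\]
By Jensen's inequality, the expectation of a summand is at most $C(th)^{(1-n)/2}$ if $j\ge1$, and at most $C(td)^{(1-n)/2}$ if $j=0$. Therefore $\dtv(Z^\theta,\gamma)\le C\E\varepsilon\le C(th)^{-1/2}$.

\emph{Part 3.} In the reference model the coordinates of $\YY$ are independent scalar OU processes and $R$ acts coordinatewise. Define
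\begin{align*}
v_t&:=\E\|Y^{(1)}\|^2=\int_0^t\frac{1-e^{-2s}}2\,ds,\\
v_t'&:=\E\langle RY^{(1)},Y^{(1)}\rangle=\int_0^t\!\!\int_0^se^{-2(s-r)}\frac{1-e^{-2r}}2\,dr\,ds .
\end{align*}
Both lie between $ct$ and $Ct$ for $t\ge1$. The graph is regular, of degree $n$ say, so $\omega=1$ and $h=d/n$. By \eqref{Vop}, condition \eqref{B} holds with one block, $\tau=C(th)^{-1/2}$ and $\varepsilon=2\tau$.

Now $\bar J=v_t\diag(h,d)$, $B_1=(v_th)^{-1/2}\An$ and $B_2=(v_td)^{-1/2}I$. By independence,
\[
\E\partial_kX_{ll'}=2v_t'\tr(B_kB_lB_{l'})\ge0 .
\]
By the last formula of Lemma \ref{l:phi}, all terms of $\beta_l$ have the same sign. Keeping the term $k=l$ gives $|\beta_l|\ge v_t'\tr(B_l^3)$.

If $n\ge2$, then $\tr\An^3=h(n-1)/n\ge h/2$, so $|\beta_1|\ge c(th)^{-1/2}$. If $n=1$, then $h=d$ and $|\beta_2|\ge c(th)^{-1/2}$. Proposition \ref{p:B} concludes the proof.\qed

\subsection{Proof of Theorem \ref{t:eff}}\label{pf:eff}
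Expectations are unconditional here. Let $\zeta$ have density $f(x)=\cos^2(\pi x_1/2)\cos^2(\pi x_2/2)$ on $[-1,1]^2$. Then $\sqrt f$ is Lipschitz on $\R^2$ and $\E|\nabla\log f(\zeta)|^2=2\pi^2$. Let $\Pi$ be the law of $\vartheta:=\theta+rJ_0^{-1/2}\zeta$, and write $J:=[\HH]_t$.

The log-likelihood is quadratic. So the posterior law $\nu_\YY$ of $Z:=J^{1/2}(\widehat\theta-\vartheta)$ has a density with respect to $\gamma$ proportional to
\[
z\mapsto f\big(r^{-1}J_0^{1/2}(\widehat\theta-\theta-J^{-1/2}z)\big).
\]
Pinsker's inequality and the logarithmic Sobolev inequality of \citet{gross} state that
\[
4\dtv(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\,|\,\gamma)\le\int\Big|\nabla\log\frac{d\nu}{d\gamma}\Big|^2d\nu .
\]
Apply this to $\nu_\YY$, integrate over the data, and then condition on $\vartheta$:
\[
4\,\E\,\dtv(\nu_\YY,\gamma)^2\le r^{-2}\,\E\Big[|\nabla\log f(\zeta)|^2\ \E_\vartheta\|J^{-1/2}J_0^{1/2}\|_\op^2\Big]\le Cr^{-2}.
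\]
The last step uses Lemma \ref{l:info}, through $J\succeq c\lambda_{\min}(X)J_0$.

Hence the law of $(\YY,Z)$ is within $C/r$ in total variation of the product of the law of $\YY$ and $\gamma$. Since $J^{1/2}(T-\vartheta)=Z+J^{1/2}(T-\widehat\theta)$, the first claim holds with $\mu$ the law of the statistic $J^{1/2}(T-\widehat\theta)$. The second follows because $(\gamma*\mu)(E)\le\gamma(E)$ by (T4).\qed

\subsection{Proof of Theorem \ref{t:psi}}\label{pf:psi}
\emph{Part 1.} Take $u^\circ_{(i,j)}:=Y^{(j)}e_i$ for $j\in\cS_i$. Their Gram matrix is block diagonal with blocks $\K_i$, and $F=-Z^\psi$ by \eqref{Zpsi}. We verify \eqref{B}.

Since $|e^{-r\Q^\top}x|\ge e^{-\kappa r}|x|$ and $t\ge1$,
\[
\E\K\succeq\int_0^t\!\!\int_0^se^{-r\Q}\Si e^{-r\Q^\top}dr\,ds\succeq ctI .
\]
The same bound holds for each $\E\K_i$. Therefore
\begin{equation}\label{blk}
\sum_{j\in\cS_i}\|V_{(i,j)}f\|^2\le\frac Ct\sum_{l\in\cS_i}\big\|(R\Si^{1/2}f)^{(l)}\big\|^2 .
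\end{equation}
As $\|R\|_\op\le\kappa$, the first condition in \eqref{B} holds with $\tau^2=C/t$.

Let $z_{li}:=\int_0^t|(e^{-s\Q}\Si^{1/2})_{li}|\,ds$. By Minkowski's inequality, $\sum_lz_{li}^2\le\kappa^3$ and $\sum_iz_{li}^2\le\kappa^3$. Each $u_{(i,j)}$ has only its $i$-th coordinate non-zero and satisfies $\E\|u_{(i,j)}\|^2=1$. So Young's inequality gives $\E\|(R\Si^{1/2}u_{(i,j)})^{(l)}\|^2\le z_{li}^2$. When \eqref{blk} is summed over the blocks, coordinate $l$ is counted $p_l'$ times. Hence
\begin{equation}\label{cross}
\sum_{k,k'}\E\|V_{k'}u_k\|^2\le\frac Ct\sum_{i,l}p_i\,p_l'\,z_{li}^2\le\frac Ct\sum_{i,l}(p_i^2+p_l'^2)z_{li}^2\le\frac{C\Delta}t .
\end{equation}
Proposition \ref{p:B} thus applies with $\varepsilon^2=C\Delta/t$.

\emph{Part 2.} Keep only the blocks indexed by a set of nodes $\mathcal I$, which cannot increase the total variation distance. Put $\Delta_{\mathcal I}:=\sum_{i\in\mathcal I}p_i^2$. In the reference model $z_{li}=0$ for $l\ne i$, and $p_i'=p_i$ by symmetry. The argument for \eqref{cross} therefore shows that \eqref{B} holds for this subfamily with $\varepsilon^2=C\Delta_{\mathcal I}/t$.

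With $v_t,v_t'$ as in Appendix \ref{pf:theta}, we have $\bar J=v_tI$, $\Phi'(I)[H]=-H/2$ and $\partial_{(i,j)}\YY=v_t^{-1/2}(RY^{(j)})e_i$. Since $X_{(i,i),(i,j)}=v_t^{-1}\langle Y^{(i)},Y^{(j)}\rangle$, it follows that
\[
\E\,\partial_{(i,j)}X_{(i,i),(i,j)}=v_t^{-3/2}v_t'\,(1+1_{\{j=i\}}),\qquad\beta_{(i,i)}=-\tfrac12v_t^{-3/2}v_t'\,(p_i+1).
\]
Thus $|\beta|\ge c\sqrt{\Delta_{\mathcal I}/t}$. By Proposition \ref{p:B}, there is an absolute constant $c_2>0$ such that
\[
\dtv(Z^\psi,\gamma)\ge c\sqrt{\Delta_{\mathcal I}/t}\qquad\text{whenever }\Delta_{\mathcal I}\le c_2t .
\]
If $\Delta\le c_2t$, take all the nodes. Otherwise, provided $\max_ip_i^2\le c_2t/2$, add nodes one at a time until $c_2t/2\le\Delta_{\mathcal I}\le c_2t$.\qed

\end{document}
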